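\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Odir}{\mathcal{O}_{\mathrm{dir}}}
\newcommand{\Oeps}{\mathcal{O}_{\epsilon}}
\newcommand{\Gap}{\operatorname{Gap}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Robust Optimization Without Norm Estimation\\ via Direction-Only Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
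Oracle-based robust optimization solves an uncertain convex program by repeatedly calling a solver for its nominal version, while online gradient ascent searches for bad noise vectors. In the hybrid quantum-classical algorithm of Lim, Doriguello, and Rebentrost, the direction of each subgradient comes from measuring a quantum state, and its length comes from a separate, coarse norm estimate. We ask how accurately these lengths must be known. For any algorithm that evaluates subgradients only at the solver's outputs, a relative error $\nu$ can force a constraint violation of order $\nu$, however many iterations are run. This contradicts the guarantee stated in that work. Our main result is a different algorithm that needs no lengths at all. It solves every Lipschitz convex-concave robust program to accuracy $\epsilon$ with $\widetilde O(\epsilon^{-3})$ solver calls, even if each stochastic subgradient of each constraint is rescaled by its own unknown, adversarial factor. It uses no function values, and the bound is independent of the dimensions and polylogarithmic in the number of constraints. In particular, measuring copies of the subgradient states is enough. For robust linear and semidefinite programs with ellipsoidal uncertainty we obtain $\widetilde O(\epsilon^{-2})$ solver calls, the rate known for exact subgradients.
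\end{abstract}

\section{Introduction}

\subsection{Robust optimization and subgradients of unknown length}

A robust convex program \citep{BN98} asks for a decision that satisfies its constraints for every admissible value of the data. In feasibility form, the problem is
\begin{equation}\label{eq:robust}
\text{find } x\in\mathcal D \quad\text{such that}\quad f_i(x,u)\le 0 \quad\text{for all } u\in\U,\ i\in[m].
\end{equation}
Here $\mathcal D\subseteq\mathbb R^n$ and $\U\subseteq\mathbb R^d$ are convex, and each $f_i$ is convex in $x$ and concave in $u$. Fixing one noise vector per constraint gives the \emph{nominal} problem, for which a good solver is often available. \citet{BHKM15} reduced \eqref{eq:robust} to a sequence of nominal problems. They assign an online learner to each constraint, let the learners choose the noise vectors by subgradient ascent, and average the solver's answers.

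\citet{LDR23} gave a hybrid quantum-classical version of this reduction, in which subgradients are sampled by measuring a quantum state. A state is normalized, so its measurement outcomes say nothing about the length of the vector it encodes. The length is supplied by a second quantum routine, which estimates it to constant relative error.

When a single concave function is maximized, errors in length only perturb the step sizes. In an online problem they change the weights of different rounds, and the learner ends up competing on the wrong weighted sum. Reweighting the solver's answers is no remedy: the correct weights are unknown, and if the errors differ between constraints then so do the weights. This leads to our question. \emph{How much must one know about the lengths of the subgradients in order to solve a robust program with a nominal solver?}

\subsection{Problem setting}

Let $D$ bound the diameter of $\U$, let $G_2$ bound the Euclidean norms of the subgradients $\nabla_u f_i$, and put
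\[
R:=G_2D/\epsilon .
\]
The nominal solver is an oracle $\Oeps$. Given $u_1,\dots,u_m\in\U$, it either returns some $x\in\mathcal D$ with $f_i(x,u_i)\le\epsilon$ for all $i$, or correctly reports that no $x\in\mathcal D$ has $f_i(x,u_i)\le0$ for all $i$. With exact subgradients, $O(R^2)$ calls to $\Oeps$ suffice \citep{BHKM15}. The stochastic oracle of \citet[Eq.~(4)]{LDR23} returns $g_1,\dots,g_m$ with
\begin{equation}\label{eq:LDR}
\E[g_i]=\lambda\nabla_u f_i(x,u_i),\qquad |\lambda-1|\le\nu,\qquad \E\|g_i\|_2^2\le\widetilde G_2^{\,2},
\end{equation}
where $\nu\in[0,1/2]$ and the unknown factor $\lambda$ may vary from call to call.

We work with a weaker \emph{direction oracle} $\Odir$ (Definition~\ref{def:dir}). Its factor $\lambda$ need not be close to any known number and may depend on the constraint. It includes \eqref{eq:LDR}, exact normalized subgradients, and measurements of subgradient states. As in both papers above, the algorithm has no access to values of the $f_i$ or to their derivatives in $x$.

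\subsection{Our results}

The answer depends on where subgradients are evaluated. Call an algorithm \emph{non-mixing} if it queries subgradients only at points $x$ returned by $\Oeps$, or at a given initial point. The dual-subgradient algorithms of \citet{BHKM15} and \citet{LDR23} are of this kind. Our results are collected in Table~\ref{tab:results}.

\begin{itemize}
\item \emph{Non-mixing algorithms need accurate lengths} (Theorem~\ref{thm:barrier}). Under \eqref{eq:LDR}, no such algorithm can guarantee a violation below $\nu G_2D/3$, even for linear programs with $n=m=d=1$. Hence Theorem~2 of \citet{LDR23} does not hold as stated.
\item \emph{General algorithms need no lengths} (Theorem~\ref{thm:main}). By querying directions at suitable convex combinations of the solver's answers, one can solve \eqref{eq:robust} with $O(R^3\log^3(Rm/\delta))$ calls to $\Oeps$ and failure probability $\delta$. No smoothness or curvature of $f_i$ or $\U$ is assumed. If the directions are exact, the algorithm is deterministic and the number of solver calls does not depend on $m$.
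\item \emph{For ellipsoidal robust linear and semidefinite programs, $\widetilde O(R^2)$ solver calls suffice} (Theorem~\ref{thm:ellipsoid}). These are the two classes to which \citet{LDR23} apply their algorithm.
\end{itemize}

\begin{table}[t]
\centering
\caption{Guarantees for the robust program \eqref{eq:robust}. Call counts omit constants and factors polylogarithmic in $R$, $m$, and $1/\delta$. A subgradient call returns one vector for one constraint. The parameter $\kappa$ is introduced in Definition~\ref{def:dir} and equals $1$ for exact directions.}
\label{tab:results}
\smallskip
\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|c|c|c|}
\hline
Algorithm & Lengths & Violation & Calls to $\Oeps$ & Subgradient calls\\
\hline\hline
\citet{BHKM15} & exact & $2\epsilon$ & $R^2$ & $mR^2$\\
\hline
Any non-mixing (Thm.~\ref{thm:barrier}) & within $1\pm\nu$ & $\ge\nu G_2D/3$ & any & any\\
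\hline
General (Thm.~\ref{thm:main}) & unknown & $2\epsilon$ & $R^3$ & $m\kappa^2R^9$\\
\hline
Ellipsoidal (Thm.~\ref{thm:ellipsoid}) & unknown & $2\epsilon$ & $R^2$ & $m\kappa^2R^{12}$\\
\hline
\end{tabular}
\end{table}

To our knowledge, no earlier algorithm provably reaches arbitrary accuracy on \eqref{eq:robust} from $\Oeps$ and \eqref{eq:LDR} for any fixed $\nu>0$. The resource we optimize is the number of solver calls. Our subgradient counts are dimension-free polynomials of high degree, and we claim no new quantum speedup.

The main algorithm never tries to reconstruct the missing lengths. Convexity in $x$ only gives inequalities between function values, so subgradients at a mixture need not be mixtures of subgradients. Instead, each learner divides the past answers into weighted batches and assigns to each batch a ball around a fixed centre. It plays the worst noise vector for one batch within that batch's ball. Adding the new answer to the batch costs at most the distance by which this worst case moves, times $G_2$. The key observation is that a large movement also allows part of the batch to be passed to a larger ball at almost no cost. A dyadic schedule of batch sizes then bounds both the total movement and the weight that never reaches all of $\U$.

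\subsection{Related work}

The reduction of \citet{BHKM15} has been developed into first-order frameworks \citep{HK18} and Frank--Wolfe methods \citep{BK24}, which use numerical information about the uncertain functions. The cutting-set method \citep{MB09} is driven by worst-case noise vectors, but it requires a solver for programs with a growing number of scenarios per constraint.

It is classical that normalized subgradients suffice to optimize one function; see \citet{HLS15} and the references there. Lemma~\ref{lem:ascent} is a version of this fact. Scale-free online learning \citep{OP18} is invariant under one common rescaling of all gradients, whereas our factors change at every call. \citet{Bar26} studies learning in continuous games from comparisons, with regret measured in terms of normalized directions. We need a guarantee on the unobserved values themselves. For such guarantees, \citet{LCF26} prove essentially linear regret lower bounds when the learner sees only a nearly noiseless ranking by current or by time-averaged utility. Theorem~\ref{thm:barrier} is an indistinguishability argument in the same spirit. Our algorithms avoid these obstructions by choosing the weights with which the past is averaged.

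Several ingredients of our proofs have well-known origins. Charging a learner for the movement of the leader is the argument of \citet{KV05}. That curvature of the feasible set stabilizes the leader was shown by \citet{HLGS17}, and measuring progress by a growing ball is familiar from level methods \citep{Kiw95}. The learner in Section~\ref{sec:apps} is a form of sampled fictitious play, closely related to dropout perturbations \citep{EKW14}. \citet{LT18} analysed sampled fictitious play by anti-concentration, with a bound quadratic in the number of actions. We follow their idea and obtain a dimension-free bound on the Euclidean ball.

\section{Preliminaries}

We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean norm, and $e_1,e_2,\dots$ for standard basis vectors. For a vector $z$, let $\widehat z=z/\|z\|$, with $\widehat 0=0$. We assume $R\ge2$ and $\delta\in(0,1/2)$, and we work with exact real arithmetic. We use the following standard tail bound.

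\begin{fact}\label{fact:tail}
Let $X_1,\dots,X_K\in[0,B]$ be adapted to a filtration $(\mathcal F_k)$, and suppose that $\sum_k\E[X_k\mid\mathcal F_{k-1}]\le\mu$ almost surely. Then $\sum_kX_k\le2\mu+B\ln(1/\delta)$ with probability at least $1-\delta$.
\end{fact}

Indeed, $e^y\le1+2y$ on $[0,1]$, so $\exp\big(\sum_k(X_k-2\E[X_k\mid\mathcal F_{k-1}])/B\big)$ has expectation at most $1$, and Markov's inequality applies.

\subsection{The robust convex optimization framework}\label{sec:framework}

Throughout, we assume that:
\begin{enumerate}
\item $\mathcal D$ is convex, and $\U$ is convex and compact with diameter at most $D$;
\item each $f_i(x,u)$ is convex in $x\in\mathcal D$ and concave in $u\in\U$;
\item at every $(x,u)$ there is a subgradient $\nabla_uf_i(x,u)$ of norm at most $G_2$, meaning that $f_i(x,v)\le f_i(x,u)+\nabla_uf_i(x,u)^\top(v-u)$ for all $v\in\U$.
\end{enumerate}
In particular, $f_i$ is $G_2$-Lipschitz in $u$. A point $x\in\mathcal D$ is an \emph{$\epsilon$-approximate solution} if $f_i(x,u)\le\epsilon$ for all $i\in[m]$ and $u\in\U$.

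A \emph{learner} for constraint $i$ acts in rounds $t=1,\dots,T$. It proposes $u_i^{(t)}\in\U$ and is then shown a point $x^{(t)}\in\mathcal D$, which may depend on everything so far, including $u_i^{(t)}$. With $\bar x=\frac1T\sum_tx^{(t)}$, its \emph{gap} is
\[
\Gap_i:=\max_{u\in\U}f_i(\bar x,u)-\frac1T\sum_{t=1}^Tf_i\big(x^{(t)},u_i^{(t)}\big).
\]
If $f_i$ is affine in $x$, this is the usual average regret.

By \emph{the meta-algorithm} we mean the following scheme of \citet{BHKM15}. Run one learner per constraint and set $x^{(t)}=\Oeps(u_1^{(t)},\dots,u_m^{(t)})$. If the solver ever reports infeasibility, then \eqref{eq:robust} is infeasible and we stop. Otherwise output $\bar x$. Since $f_i(x^{(t)},u_i^{(t)})\le\epsilon$ in every round, $\bar x$ is a $2\epsilon$-approximate solution whenever all gaps are at most $\epsilon$.

\subsection{The computational model and oracles}

Besides $\Oeps$, we can call the Euclidean projection $\mathcal P_\U$ and the following oracle.

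\begin{definition}[Direction oracle $\Odir$]\label{def:dir}
A direction oracle with parameter $G$ takes $(i,x,u)\in[m]\times\mathcal D\times\U$ and returns a random $g\in\mathbb R^d$. Conditioned on everything before the call,
\[
\E\|g\|^2\le1\qquad\text{and}\qquad \E[g]=\lambda\,\nabla_uf_i(x,u)\ \text{ for some }\lambda\ge1/G .
\]
The factor $\lambda$ is not revealed and may depend arbitrarily on the input and the past. If the subgradient is zero, only the first condition is required. We put $\kappa:=\max\{1,G/G_2\}$.
\end{definition}

The exact normalized subgradient is a direction oracle with $G=G_2$. The oracle \eqref{eq:LDR} gives one with $G=2\widetilde G_2$, by returning $g_i/\widetilde G_2$. Quantum examples appear in Section~\ref{sec:quantum}.

\subsection{Stochastic ascent on a fixed function}

Fix a centre $c\in\U$. For $r\in[0,1]$, let $\mathcal P_r$ be the projection onto the ball of radius $rD$ around $c$, and let
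\[
\U_r:=\{u\in\U:\|u-c\|\le rD\}.
\]
Thus $\U_0=\{c\}$ and $\U_1=\U$. As long as $x$ stays fixed, the unknown factors do no harm.

\begin{algorithm}[h]
\caption{$\textsc{Ascent}(i,x,r,q)$}\label{alg:ascent}
\begin{algorithmic}[1]
\State $z_1\gets c$ and $\eta\gets D/\sqrt q$;
\For{$s=1$ to $q$}
\State $g_s\gets\Odir(i,x,z_s)$ and $z_{s+1}\gets\mathcal P_r\big(\mathcal P_\U(z_s+\eta g_s)\big)$;
\EndFor
\Ensure $\bar z=\frac1q\sum_{s=1}^qz_s$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:ascent}
The output of Algorithm~\ref{alg:ascent} lies in $\U_r$. Conditioned on everything before the run, its suboptimality $\max_{u\in\U_r}f_i(x,u)-f_i(x,\bar z)$ has expectation at most $GD/\sqrt q$.
\end{lemma}

\begin{proof}
The map $\mathcal P_r$ moves a point of $\U$ along the segment towards $c$, so all iterates lie in $\U_r$. Neither projection increases the distance to a point of $\U_r$. Let $z_s^*$ be the maximizer of $f_i(x,\cdot)$ on $\U_r$ nearest to $z_s$, and put $\tau_s=f_i(x,z_s^*)-f_i(x,z_s)\ge0$. Write $\E_s$ for expectation conditioned on the past of step $s$. Then
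\[
\E_s[g_s]^\top(z_s^*-z_s)\ge\tau_s/G .
\]
If the subgradient is nonzero, this follows from concavity, $\lambda\ge1/G$, and $\tau_s\ge0$. If it is zero, then $z_s^*=z_s$ and both sides vanish. Hence
\[
\E_s\|z_{s+1}-z_{s+1}^*\|^2\le\E_s\|z_s+\eta g_s-z_s^*\|^2\le\|z_s-z_s^*\|^2-\frac{2\eta}{G}\tau_s+\eta^2 .
\]
Summing gives $\frac{2\eta}{G}\sum_s\E\tau_s\le D^2+q\eta^2=2D^2$. By concavity, the suboptimality of $\bar z$ is at most $\frac1q\sum_s\tau_s$.
\end{proof}

\section{A barrier for dual-subgradient meta-algorithms}

The proof of Lemma~\ref{lem:ascent} depends on $\tau_s\ge0$. When $x$ changes between steps, the corresponding terms have both signs, and the factors can no longer be removed. The next theorem shows that no choice of update rule or output weights repairs this.

\begin{theorem}\label{thm:barrier}
Let $\nu\in(0,1/2]$. There are two feasible robust linear programs with $n=m=d=1$ and $G_2D\le3$, equipped with a common initial point, a nominal solver, and deterministic oracles satisfying \eqref{eq:LDR}, such that the following holds. For every $\epsilon'<\nu$, every non-mixing algorithm fails to output an $\epsilon'$-approximate solution with probability at least $1/2$ on one of the two programs. This holds for randomized algorithms and for any number of oracle calls.
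\end{theorem}

\begin{proof}
Take $\mathcal D=\U=[-1,1]$, the initial point $x=1$, and the two constraints
\[
f^{+}(x,u)=(x-\nu)u,\qquad f^{-}(x,u)=(x+\nu)u .
\]
Here $D=2$ and $G_2=1+\nu$. The worst-case values are $|x-\nu|$ and $|x+\nu|$. Both programs are therefore feasible, and their sets of $\epsilon'$-approximate solutions are disjoint.

In both programs let the solver return $x=-1$ if $u\ge0$ and $x=1$ if $u<0$. This makes $f^\pm(x,u)\le0$. At $x\in\{-1,1\}$ the derivative in $u$ has the sign of $x$ and absolute value $1-\nu$ or $1+\nu$. So the answer $g=(1-\nu^2)x$ satisfies \eqref{eq:LDR} in both programs, with $\lambda=1+\nu$ or $\lambda=1-\nu$. At all other points let the oracle be exact, and take $\widetilde G_2=G_2$. A non-mixing algorithm receives the same answers in both programs, so its output has the same distribution. Its two success probabilities sum to at most $1$.
\end{proof}

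\begin{remark}
Algorithm~2 of \citet{LDR23} is non-mixing, so Theorem~\ref{thm:barrier} with $\epsilon'=3\epsilon$ contradicts their Theorem~2. The gap is in the proof of their Lemma~1. There $\|u^*-u^{(t)}\|^2$ is replaced by $D^2$, although its coefficient $(\lambda^{(t)}\eta^{(t)})^{-1}-(\lambda^{(t-1)}\eta^{(t-1)})^{-1}$ can be negative. With $\nu=1/4$, the example also shows that the stated guarantee of their norm estimator does not suffice for the correctness of their Algorithm~3.

We do not claim that their query bounds are unattainable. The factors add at most $\nu G_2D$ to the expected average regret against a fixed comparator, and with access to the entries of the subgradients one can spend more queries to reduce $\nu$. The rest of this paper concerns what is possible when the lengths cannot be refined.
\end{remark}

\section{A direction-only meta-algorithm}

We now construct a learner with small gap that uses only $\Odir$ and $\mathcal P_\U$. Fix a constraint $i$ and write $f=f_i$.

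\subsection{Batches and the transfer inequality}

A \emph{batch} is a vector $p\in\mathbb R_{\ge0}^T$ of weights on the points $x^{(t)}$ shown so far. Its \emph{mass} is $|p|=\sum_tp_t$. For $p\ne0$, define
\[
x(p):=\frac1{|p|}\sum_tp_tx^{(t)},\qquad F(p,u):=|p|\,f(x(p),u),\qquad \Phi_r(p):=\max_{u\in\U_r}F(p,u),
\]
and set $F(0,u)=\Phi_r(0)=0$. The learner knows $p$ and $x(p)$, while $F$ and $\Phi_r$ occur only in the analysis.

By convexity in $x$, both $F(\cdot,u)$ and $\Phi_r$ are positively homogeneous and subadditive. The function $F(p,\cdot)$ is concave. Moving a maximizer towards $c$ shows that
\begin{equation}\label{eq:lip}
\Phi_{r'}(p)\le\Phi_r(p)+|p|\,G_2D\,(r'-r)\qquad\text{for }0\le r\le r'\le1 .
\end{equation}
Inequality \eqref{eq:lip} charges for enlarging the ball in proportion to the mass. The next lemma shows that, when the maximizer moves, a fraction $\gamma$ of the batch can be given a larger ball at a price that does not involve its mass.

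\begin{lemma}[Transfer inequality]\label{lem:transfer}
Let $p$ be a batch, $p^+=p+e_t$, and $0\le r\le r'\le1$. For $u,u^+\in\U_r$, put
\[
\Delta=\frac{\|u-u^+\|}{D},\qquad \xi=\Phi_r(p)-F(p,u),\qquad \xi^+=\Phi_r(p^+)-F(p^+,u^+).
\]
If $\gamma\in[0,1]$ satisfies $4\gamma(r'-r)\le(1-\gamma)\Delta^2$, then
\begin{equation}\label{eq:transfer}
(1-\gamma)\Phi_r(p^+)+\gamma\Phi_{r'}(p^+)\le\Phi_r(p)+f(x^{(t)},u)+G_2D(\Delta+\gamma)+\xi+\xi^+ .
\end{equation}
\end{lemma}

\begin{proof}
Let $w\in\U_{r'}$ attain $\Phi_{r'}(p^+)$, and let $z=(1-\gamma)u^++\gamma w$. By concavity in $u$ and then subadditivity, the left side of \eqref{eq:transfer} is at most
\[
F(p^+,z)+\xi^+\le F(p,z)+f(x^{(t)},z)+\xi^+ .
\]
Since $\|z-u\|\le(\Delta+\gamma)D$, we have $f(x^{(t)},z)\le f(x^{(t)},u)+G_2D(\Delta+\gamma)$. It remains to prove $F(p,z)\le\Phi_r(p)+\xi$.

Consider the midpoint $v=\frac12(u+z)=\frac12u+\frac{1-\gamma}2u^++\frac\gamma2w\in\U$. For weights $a_k$ that sum to $1$,
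\[
\Big\|\sum_ka_kv_k\Big\|^2=\sum_ka_k\|v_k\|^2-\sum_{k<l}a_ka_l\|v_k-v_l\|^2 .
\]
Apply this to $u-c$, $u^+-c$, $w-c$, and keep only the first of the three subtracted terms. Using $r+r'\le2$,
\[
\frac{\|v-c\|^2}{D^2}\le r^2+\frac\gamma2(r'^2-r^2)-\frac{1-\gamma}4\Delta^2\le r^2+\gamma(r'-r)-\frac{1-\gamma}4\Delta^2\le r^2 .
\]
So $v\in\U_r$. Concavity now gives
\[
F(p,z)\le2F(p,v)-F(p,u)\le2\Phi_r(p)-F(p,u)=\Phi_r(p)+\xi. \qedhere
\]
\end{proof}

\subsection{The learner}

Let $N=2^J$ with $J\ge1$. A \emph{cell} is a pair $(k,\ell)$ with $k\in[N]$, $\ell\in\{0,\dots,J\}$, and $2^\ell\mid k$. It has \emph{radius} $k/N$ and \emph{tier} $\ell$, and it holds a batch $p_{k,\ell}$, initially zero. A cell is \emph{ready} if
\[
k<N\qquad\text{and}\qquad|p_{k,\ell}|\ge9N2^\ell .
\]
Thus higher tiers use heavier batches on a coarser grid of radii. Cells with $k=N$ collect the mass that has been dealt with on all of $\U$. We order the cells by \emph{priority}: a larger radius has higher priority, and among equal radii a lower tier has higher priority. The learner is Algorithm~\ref{alg:learner}.

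\begin{algorithm}[h]
\caption{Direction-only learner for constraint $i$}\label{alg:learner}
\begin{algorithmic}[1]
\Require $N=2^J$, $T=N^3$, $q=\lceil\kappa^2N^6\rceil$.
\For{$t=1$ to $T$}
\If{no cell is ready}\Comment{idle round}
\State Propose $u_i^{(t)}=c$, receive $x^{(t)}$, and set $p_{1,0}\gets p_{1,0}+e_t$;
\Else
\State Let $(k,\ell)$ be the ready cell of highest priority, and let $p\gets p_{k,\ell}$;
\State Propose $u_i^{(t)}=\textsc{Ascent}(i,x(p),k/N,q)$ and receive $x^{(t)}$;
\State $p^+\gets p+e_t$ and $u^+\gets\textsc{Ascent}(i,x(p^+),k/N,q)$;
\State $\Delta_t\gets\|u_i^{(t)}-u^+\|/D$, \ $\omega\gets\max\{1,N\Delta_t\}$, \ $\gamma\gets\omega/|p^+|$;
\If{$\Delta_t>1/N$}\Comment{moving round}
\State $\ell'\gets\ell+1$ and $k'\gets$ the least multiple of $2^{\ell+1}$ greater than $k$;
\Else\Comment{steady round}
\State $(k',\ell')\gets(k,\ell-1)$ if $\ell\ge1$, and $(k',\ell')\gets(k+1,0)$ if $\ell=0$;
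\EndIf
\State $p_{k,\ell}\gets(1-\gamma)p^+$ and $p_{k',\ell'}\gets p_{k',\ell'}+\gamma p^+$;
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

A cell with $k<N$ has $\ell\le J-1$, so the target $(k',\ell')$ is always a cell. Also $\omega\le N<|p^+|$, so $\gamma\in(0,1)$. After round $t$ the batches sum to $e_1+\dots+e_t$. There are fewer than $2N$ cells, and for each it is enough to store $|p|$ and $x(p)$.

The next lemma is purely combinatorial. It holds for any sequence of values $\Delta_t\in[0,1]$.

\begin{lemma}\label{lem:counting}
In every run of Algorithm~\ref{alg:learner}:
\begin{enumerate}
\item[(a)] after each round, the cells with $k<N$ hold total mass at most $10JN^2$;
\item[(b)] every batch $p$ or $p^+$ on which \textsc{Ascent} is run has mass at most $6N^2$;
\item[(c)] the sum of $\Delta_t$ over the moving rounds is at most $JT/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
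We claim that $|p_{k,\ell}|\le10N2^\ell$ after each round whenever $k<N$. The mass of the selected cell changes by $1-\omega\le0$. The target cell has strictly higher priority than the selected cell, so it was not ready. If $k'<N$, its mass was therefore below $9N2^{\ell'}$, and it gains $\omega\le N$. In an idle round, cell $(1,0)$ was not ready and gains mass $1$. This proves the claim.

For each $\ell\le J-1$ there are fewer than $N/2^\ell$ cells with $k<N$, which gives (a). The claim also gives $|p|\le5N^2$ and $|p^+|\le5N^2+1$, hence (b).

For (c), consider $W=\sum_{k,\ell}\ell\,|p_{k,\ell}|$. An idle round leaves $W$ unchanged. In a steady round $\omega=1$, so no cell loses mass and $W$ does not decrease. In a moving round $W$ increases by
\[
\ell(1-\omega)+(\ell+1)\omega=\ell+\omega\ge N\Delta_t .
\]
Initially $W=0$, and at the end $W\le JT$.
\end{proof}

\subsection{Correctness and complexity}

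\begin{theorem}\label{thm:main}
Under the assumptions of Section~\ref{sec:framework}, for any direction oracle and any adaptively chosen points $x^{(t)}\in\mathcal D$, Algorithm~\ref{alg:learner} satisfies
\begin{equation}\label{eq:gap}
\Gap_i\le\frac{G_2D}{N}\Big(26+12J+6\ln\frac m\delta\Big)
\end{equation}
with probability at least $1-\delta/m$.

Consequently, for a suitable $N=O(R\log(Rm/\delta))$, the meta-algorithm with these learners outputs a $2\epsilon$-approximate solution of \eqref{eq:robust} or correctly reports infeasibility, with probability at least $1-\delta$. It makes
\[
O\big(R^3\log^3(Rm/\delta)\big)\ \text{ calls to }\Oeps
\qquad\text{and}\qquad
O\big(m\kappa^2R^9\log^9(Rm/\delta)\big)\ \text{ calls to }\Odir\text{ and }\mathcal P_\U .
\]
\end{theorem}

\begin{proof}
Let $\Psi_t=\sum_{k,\ell}\Phi_{k/N}(p_{k,\ell})$ after round $t$, so that $\Psi_0=0$. Abbreviate $f_t=f(x^{(t)},u_i^{(t)})$. In a non-idle round, let $r=k/N$ and $r'=k'/N$, and let $\xi_t,\xi_t^+$ be the errors in Lemma~\ref{lem:transfer} for $u=u_i^{(t)}$ and $u^+$. In an idle round put $\xi_t=\xi_t^+=0$. By homogeneity, and by subadditivity at the target cell, every non-idle round satisfies
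\begin{equation}\label{eq:step}
\Psi_t-\Psi_{t-1}\le(1-\gamma)\Phi_r(p^+)+\gamma\Phi_{r'}(p^+)-\Phi_r(p).
\end{equation}
We bound the increase of $\Psi$ in the three kinds of round.

\emph{Idle rounds.} By subadditivity and \eqref{eq:lip},
\[
\Psi_t-\Psi_{t-1}\le\Phi_{1/N}(e_t)\le f_t+G_2D/N .
\]

\emph{Steady rounds.} The transferred batch $\gamma p^+$ has mass $1$, and $0\le r'-r\le1/N$. By \eqref{eq:lip}, the right side of \eqref{eq:step} is at most $\Phi_r(p^+)-\Phi_r(p)+G_2D/N$. Lemma~\ref{lem:transfer} with transfer fraction $0$, together with $\Delta_t\le1/N$, gives
\[
\Psi_t-\Psi_{t-1}\le f_t+2G_2D/N+\xi_t+\xi_t^+ .
\]

\emph{Moving rounds.} Here $\omega=N\Delta_t\le N$ and $|p^+|\ge9N2^\ell$, so
\[
\frac{\gamma}{1-\gamma}=\frac{\omega}{|p^+|-\omega}\le\frac{N\Delta_t}{8N2^\ell}=\frac{\Delta_t}{2^{\ell+3}} .
\]
Since $r'-r\le2^{\ell+1}/N$ and $\Delta_t>1/N$, it follows that
\[
\frac{4\gamma(r'-r)}{1-\gamma}\le\frac{\Delta_t}{N}\le\Delta_t^2 .
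\]
Thus Lemma~\ref{lem:transfer} applies to \eqref{eq:step}. As $\gamma\le\Delta_t$, it gives
\[
\Psi_t-\Psi_{t-1}\le f_t+2G_2D\,\Delta_t+\xi_t+\xi_t^+ .
\]

Summing over all rounds and using Lemma~\ref{lem:counting}(c),
\begin{equation}\label{eq:psi}
\Psi_T\le\sum_tf_t+(2+2J)\frac{G_2DT}{N}+\sum_t(\xi_t+\xi_t^+).
\end{equation}
The final batches sum to the all-ones vector. Subadditivity, \eqref{eq:lip}, and Lemma~\ref{lem:counting}(a) therefore yield
\begin{equation}\label{eq:final}
T\max_{u\in\U}f(\bar x,u)\le\sum_{k,\ell}\Phi_1(p_{k,\ell})\le\Psi_T+10JN^2G_2D .
\end{equation}
Inequalities \eqref{eq:psi} and \eqref{eq:final} hold for every realization of the randomness.

It remains to bound the errors. There are at most $2T$ runs of \textsc{Ascent}. The suboptimality of each lies in $[0,G_2D]$, and by Lemma~\ref{lem:ascent} its conditional expectation is at most $GD/\sqrt q\le G_2D/T$. By Fact~\ref{fact:tail}, with probability at least $1-\delta/m$ these suboptimalities sum to at most $G_2D(4+\ln(m/\delta))$. Each $\xi_t$ or $\xi_t^+$ is such a suboptimality multiplied by the mass of the batch. So Lemma~\ref{lem:counting}(b) gives
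\[
\sum_t(\xi_t+\xi_t^+)\le6N^2G_2D\big(4+\ln(m/\delta)\big).
\]
Combining this with \eqref{eq:psi} and \eqref{eq:final}, and dividing by $T=N^3$, proves \eqref{eq:gap}.

Finally, let $N$ be the least power of two for which the right side of \eqref{eq:gap} is at most $\epsilon$. Then $N=O(R\log(Rm/\delta))$. A report of infeasibility is always correct. By a union bound, the probability that the meta-algorithm completes all rounds with some gap above $\epsilon$ is at most $\delta$. It makes at most $T$ calls to $\Oeps$ and at most $2mTq$ calls to each of $\Odir$ and $\mathcal P_\U$.
\end{proof}

\begin{remark}
If $\Odir$ is deterministic, the bound of Lemma~\ref{lem:ascent} holds surely and Fact~\ref{fact:tail} is not needed. Then $O(R^3\log^3R)$ solver calls suffice for any number of constraints. Note also that Algorithm~\ref{alg:learner} sees $f_i$ only through approximate maximizers of $f_i(x,\cdot)$ on the sets $\U_r$. Any procedure that finds them to the same accuracy can replace \textsc{Ascent}.
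\end{remark}

\section{Hybrid quantum-classical robust optimization without norm estimation}\label{sec:quantum}

Suppose that subgradients are available only as copies of the states
\[
\ket{\psi_i(x,u)}=\sum_{j=1}^d\sqrt{\frac{|(\nabla_uf_i(x,u))_j|}{\|\nabla_uf_i(x,u)\|_1}}\;\ket{j}\,\ket{\operatorname{sign}(\nabla_uf_i(x,u))_j},
\]
with an arbitrary state supplied when the subgradient vanishes. These are the single-constraint versions of the state measured by \citet{LDR23}, with the sign attached. They are unchanged when the subgradient is multiplied by a positive number, so no number of copies of one of them reveals that subgradient's length. Let $G_\infty$ bound $\|\nabla_uf_i(x,u)\|_1$ for all $i,x,u$. We may assume $G_2\le G_\infty$.

\begin{corollary}\label{cor:quantum}
With probability at least $1-\delta$, one can find a $2\epsilon$-approximate solution of \eqref{eq:robust} or correctly report infeasibility using $\widetilde O(R^3)$ calls to $\Oeps$ and $\widetilde O(m(G_\infty/G_2)^2R^9)$ projections and copies of states $\ket{\psi_i(x,u)}$. Each copy is measured once, in the computational basis.
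\end{corollary}

\begin{proof}
If the measurement gives the index $j$ and the sign $s$, return $g=se_j$. Then $\|g\|\le1$, and $\E[g]=\nabla_uf_i/\|\nabla_uf_i\|_1$ whenever the subgradient is nonzero. This is a direction oracle with $G=G_\infty$, so Theorem~\ref{thm:main} applies.
\end{proof}

\begin{remark}
The joint state over all pairs $(i,j)$ used by \citet{LDR23}, again with signs, works in the same way. Return $g=0$ when the outcome belongs to another constraint. This gives a direction oracle whose parameter $G$ is their bound $G_1$ on $\sum_k\|\nabla_uf_k\|_1$.
\end{remark}

\section{Applications and examples}\label{sec:apps}

For ellipsoidal uncertainty in linear and semidefinite programs, the loss of a factor $R$ in Theorem~\ref{thm:main} can be avoided.

\subsection{Affine constraints with ellipsoidal uncertainty}

Suppose that $\U$ is the Euclidean unit ball, so that $D=2$, and that
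\begin{equation}\label{eq:affine}
f_i(x,u)=\alpha_i(x)^\top u+\beta_i(x),\qquad\alpha_i\text{ affine},\quad\beta_i\text{ convex},\quad\|\alpha_i(x)\|\le G_2\text{ on }\mathcal D .
\end{equation}
The subgradient is $\nabla_uf_i(x,u)=\alpha_i(x)$. Algorithm~\ref{alg:resample} plays the average direction of randomly reweighted versions of the past.

\begin{algorithm}[h]
\caption{Resampling learner for constraint $i$}\label{alg:resample}
\begin{algorithmic}[1]
\Require $T\ge2$, $q=\lceil\kappa^2T^4\rceil$.
\State Propose $u_i^{(1)}=0$ and receive $x^{(1)}$;
\For{$t=2$ to $T$}
\For{$l=1$ to $T$}
\State Draw fresh independent weights $w_1,\dots,w_{t-1}$ uniformly from $[0,2]$;
\State Let $v_l$ be the mean of $q$ outputs of $\Odir(i,x(w),0)$;
\EndFor
\State Propose $u_i^{(t)}=\frac1T\sum_l\widehat{v_l}$ and receive $x^{(t)}$;
\EndFor
\end{algorithmic}
\end{algorithm}

We need a small-ball estimate, which we derive from the cube slicing theorem.

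\begin{fact}[\citealp{Ball86}]\label{fact:ball}
Every hyperplane section of a unit cube has volume at most $\sqrt2$. Equivalently, if the $w_s$ are independent and uniform on $[0,2]$ and $b\ne0$, then the density of $\sum_sb_sw_s$ is at most $1/(\sqrt2\,\|b\|)$.
\end{fact}

\begin{lemma}\label{lem:smallball}
Let $y_1,\dots,y_t\in\mathbb R^d$ with $V^2=\sum_s\|y_s\|^2>0$, and let $Z=\sum_sw_sy_s$ with $w_s$ as in Fact~\ref{fact:ball}. Then $\Pr[\|Z\|\le\rho]\le100\rho/V$ for all $\rho>0$.
\end{lemma}

\begin{proof}
Let $h\in\mathbb R^d$ be an independent standard Gaussian vector, and let $Q=\sum_s(h^\top y_s)^2$. Then $\E Q=V^2$ and $\E Q^2\le3V^4$, so $\Pr[Q\ge V^2/4]\ge3/16$ by the Paley--Zygmund inequality. Let $A$ be the event that $Q\ge V^2/4$ and $|h^\top Z|\le4\rho$.

For fixed $w$ with $\|Z\|\le\rho$, Chebyshev's inequality gives $\Pr_h[|h^\top Z|>4\rho]\le1/16$. Hence $\Pr[A]\ge\frac18\Pr[\|Z\|\le\rho]$. For fixed $h$ with $Q\ge V^2/4$, Fact~\ref{fact:ball} bounds the density of $h^\top Z$ by $\sqrt2/V$. Hence $\Pr[A]\le8\sqrt2\rho/V$. Finally, $64\sqrt2<100$.
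\end{proof}

\begin{theorem}\label{thm:ellipsoid}
Assume \eqref{eq:affine}. For any direction oracle and any adaptively chosen points $x^{(t)}\in\mathcal D$, Algorithm~\ref{alg:resample} satisfies
\[
\Gap_i=O\Big(\frac{G_2\log T}{\sqrt T}+\frac{G_2\log(m/\delta)}{T}\Big)
\]
with probability at least $1-\delta/m$. Consequently, with probability at least $1-\delta$, the meta-algorithm outputs a $2\epsilon$-approximate solution or correctly reports infeasibility after $T=O(R^2\log^2R+R\log(m/\delta))$ calls to $\Oeps$. It makes $O(m\kappa^2T^6)$ calls to $\Odir$.
\end{theorem}

\begin{proof}
Write $y_t=\alpha_i(x^{(t)})$, $u_t=u_i^{(t)}$, and $V_t^2=\sum_{s\le t}\|y_s\|^2$. By \eqref{eq:affine},
\[
T\cdot\Gap_i\le\Big\|\sum_ty_t\Big\|-\sum_ty_t^\top u_t .
\]
For the realized sequence $(y_t)$, let $Z_t=\sum_{s\le t}w_sy_s$, where $w$ is an auxiliary vector of independent uniform weights on $[0,2]$. Put $\mu_t=\E_w[\widehat{Z_{t-1}}]$. We first analyse the proposals $\mu_t$ and then compare them with $u_t$.

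\emph{The proposals $\mu_t$.} For all vectors $z$ and $h\ne0$,
\[
\|z+h\|-\|z\|-h^\top\widehat z\le\min\Big\{2\|h\|,\ \frac{\|h\|^2}{2\|z\|}\Big\},
\]
where the second term is infinite if $z=0$. Take $z=Z_{t-1}$ and $h=w_ty_t$, and use $\E w_t=1$ and $\E w_t^2\le2$. This gives
\[
\E_w\|Z_t\|-\E_w\|Z_{t-1}\|-y_t^\top\mu_t\le\theta_t:=\int_0^{2\|y_t\|}\Pr_w\Big[\|Z_{t-1}\|<\frac{\|y_t\|^2}{s}\Big]\,ds .
\]
If $y_t=0$, both sides vanish. If $0<\|y_t\|\le V_{t-1}$, then $V_t\le\sqrt2\,V_{t-1}$. Bounding the integrand by $1$ for $s\le G_2/T$ and by Lemma~\ref{lem:smallball} for larger $s$, we get
\[
\theta_t\le\frac{G_2}{T}+100\sqrt2\,\ln(2T)\frac{\|y_t\|^2}{V_t}.
\]
If $\|y_t\|>V_{t-1}$, then $\theta_t\le2\|y_t\|\le2\sqrt2\|y_t\|^2/V_t$, and the same bound holds. Moreover $\|y_t\|^2/V_t\le2(V_t-V_{t-1})$ and $V_T\le G_2\sqrt T$. Jensen's inequality gives $\|\sum_ty_t\|\le\E_w\|Z_T\|$. Summing over $t$, we obtain for every sequence $(y_t)$
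\begin{equation}\label{eq:ideal}
\Big\|\sum_ty_t\Big\|-\sum_ty_t^\top\mu_t=O(G_2\sqrt T\log T).
\end{equation}

\emph{The error $\sum_t\|y_t\|\,\|u_t-\mu_t\|$.} The rounds with $V_{t-1}<G_2$ form an initial segment on which $\sum\|y_t\|^2\le2G_2^2$. They contribute at most $2G_2\sqrt{2T}$.

Consider any other round $t$, and condition on its past. Let $Z^{(l)}$ be the value of $Z_{t-1}$ for the $l$-th draw of weights. By Lemma~\ref{lem:smallball}, $\|Z^{(l)}\|<G_2/\sqrt T$ with probability at most $100/\sqrt T$. Outside this event, the subgradient $\alpha_i(x(w))=Z^{(l)}/|w|$ has norm at least $G_2/(2T^{3/2})$, and
\[
v_l=\bar\lambda\,\alpha_i(x(w))+\zeta .
\]
Here $\bar\lambda\ge1/G$ is the mean of the $q$ factors. The vector $\zeta$ is a mean of $q$ martingale differences with second moments at most $1$, so $\E[\|\zeta\|\mid w]\le q^{-1/2}$. Since $\|\widehat a-\widehat b\|\le2\|a-b\|/\|b\|$, we conclude that
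\[
\E\big\|\widehat{v_l}-\widehat{Z^{(l)}}\big\|\le\frac{200}{\sqrt T}+\frac{4GT^{3/2}}{G_2\sqrt q}\le\frac{204}{\sqrt T}.
\]
The $T$ vectors $\widehat{Z^{(l)}}$ are independent with mean $\mu_t$, so their average is within $1/\sqrt T$ of $\mu_t$ in expectation. Thus $\E\|u_t-\mu_t\|\le205/\sqrt T$. By Fact~\ref{fact:tail} with $B=2$, these rounds contribute at most $G_2\big(410\sqrt T+2\ln(m/\delta)\big)$ with probability at least $1-\delta/m$.

Together with \eqref{eq:ideal}, this proves the bound on $\Gap_i$. The remaining claims follow from a union bound over the constraints and from the count of at most $mT^2q$ oracle calls.
\end{proof}

\subsection{Robust linear and semidefinite programming}

Consider first the robust linear constraints
\[
(a_i+P_iu)^\top x\le b_i\qquad\text{for all }\|u\|\le1,\ i\in[m],
\]
with $\mathcal D$ contained in the unit $\ell_1$-ball. They have the form \eqref{eq:affine} with $\alpha_i(x)=P_i^\top x$, so we may take $G_2=\max_i\|P_i\|_2$, the largest spectral norm. Robust portfolio selection with ellipsoidal uncertainty in the returns is a special case.

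Next consider the robust semidefinite program with constraints
\[
\Big(A_i+\sum_{j=1}^du_jP_j\Big)\bullet X\le b_i\qquad\text{for all }\|u\|\le1,\ i\in[m],
\]
where $\bullet$ is the trace inner product and $\mathcal D\subseteq\{X\succeq0:\|X\|_F\le1\}$. Now $\alpha_i(X)=(P_j\bullet X)_{j\in[d]}$, and the Cauchy--Schwarz inequality allows $G_2^2=\sum_j\|P_j\|_F^2$. Theorem~\ref{thm:ellipsoid} gives the following.

\begin{corollary}
Given any direction oracle, and in particular given only copies of the states $\ket{\psi_i(x,u)}$, the robust linear and semidefinite programs above can be solved to accuracy $2\epsilon$, with probability at least $1-\delta$, using
\[
\widetilde O\Big(\max_i\|P_i\|_2^2/\epsilon^2\Big)\qquad\text{and}\qquad\widetilde O\Big(\sum_j\|P_j\|_F^2/\epsilon^2\Big)
\]
calls to the nominal solver, respectively.
\end{corollary}

Up to logarithmic factors, these are the numbers of solver calls that the dual-subgradient method of \citet{BHKM15} uses with exact subgradients.

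\section{Discussion and conclusion}

The need for subgradient lengths in oracle-based robust optimization comes from evaluating subgradients only at the solver's answers. Under that restriction, a relative error $\nu$ in the lengths limits the accuracy to order $\nu G_2D$. Once mixtures of the answers may be queried, directions alone give any accuracy, with $\widetilde O(R^3)$ solver calls in general and $\widetilde O(R^2)$ for ellipsoidal linear and semidefinite programs.

Two quantitative questions remain. First, we do not know whether the exponent $3$ in Theorem~\ref{thm:main} is necessary. In our analysis it comes from the mass of order $N^2\log N$ that may remain in cells of radius below $1$. Second, we have not tried to minimize the number of direction queries. Each run of \textsc{Ascent} starts afresh from the centre, although consecutive batches differ very little, and reusing work between runs may reduce this count substantially.

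\end{document}
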